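# Multi-Step Value Iteration for Nonlinear Nonzero-Sum Games: Geometric Convergence and the Sharp Regularity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-step Q-function value iteration (MSQVI) of Tanzanakis and Lygeros for discrete-time nonlinear nonzero-sum games. Their main theorem asserts monotone convergence to a Nash equilibrium under an initialization inequality, small input gains and small cross weights. We show that convergence depends instead on the growth of high derivatives. Suppose that a nominal closed loop contracts at rate $\lambda$, and that the $k$-th derivatives of the data and the initialization are at most $M^{k+1}k!\,\theta^{-k(k-1)/2}$. If $\theta>\lambda$, a weakly coupled game has a locally unique Nash equilibrium, and MSQVI converges to it geometrically for every horizon sequence. No initialization inequality is needed, and strong inputs, unstable drifts and undiscounted costs are allowed. If $\theta<\lambda$, convergence can fail for arbitrarily weak coupling and any prescribed finite horizons. The example also shows that the original theorem is false without an additional hypothesis.

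**Index Terms:** approximate dynamic programming, loss of derivatives, Nash equilibrium, nonzero-sum games, value iteration.

## I. Introduction

A system driven by several controllers with different objectives can be modelled as a nonzero-sum game (NZSG). Its feedback Nash equilibria (NE) solve coupled Bellman equations [2], which are usually treated by policy iteration (PI) or value iteration (VI). Multi-step methods interpolate between the two by evaluating each policy over a finite horizon [3], [4].

Following work on PI such as [5], Tanzanakis and Lygeros [1] introduced MSQVI for nonlinear NZSGs. Their Theorem 2 assumes continuously differentiable data, small input matrices $g_j$, small cross weights $R_{ij}R_{jj}^{-1}$, and an inequality on the initial Q-functions. It asserts that the Q-functions decrease to those of a NE. It gives no rate, and its proof takes uniqueness for the coupled equations as known.

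Recent convergence theory concentrates on linear-quadratic games, where the iteration is finite-dimensional [6]. Local convergence of PI has been obtained from a spectral condition [7] and from a contraction certificate [8], while the coupled Riccati recursion has been observed to cycle [9], [10]. Beyond that class, Horst [11] proves existence of equilibria for weakly interacting players with norm-continuous transition kernels, and Cohen and Zitridis [12] obtain long-horizon limits of differential games under displacement monotonicity. These results do not cover deterministic nonlinear games in discrete time.

The obstacle there is a loss of derivatives. A player's new policy depends on the gradient of its value function, and that policy enters the other players' values at first order. This difficulty is known for differential games [13], where analytic strategies were considered in [14]. It also arises under hyperbolic discounting, where Judd [15] used a perturbation argument in function space and where numerical nonconvergence has been reported [16]. We determine how much regularity is needed for a contracting closed loop to compensate for the loss.

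The contributions are as follows.

1. We prove existence and local uniqueness of a NE, and geometric convergence of MSQVI at a rate that quantifies the benefit of the horizon (Theorem 1). Neither the input gains nor the cross weights need be small.
2. In the small-gain setting of [1], we obtain convergence from every initialization in a prescribed bounded regularity class. The initialization inequality and the smallness of the cross weights are both removed (Corollary 1).
3. We prove that the regularity threshold is sharp for every sequence of finite horizons (Theorem 2). This disproves both conclusions of [1, Theorem 2] as stated. Monotonicity fails even when convergence holds (Proposition 1).

Three of our tools are classical. The weights $\theta^{k(k-1)/2}$ are those of $q$-Gevrey series [17]. Combining boundedness in a strong norm with contraction in a weak norm is standard for hyperbolic equations [18]. The oscillatory ansatz in the counterexample follows Lax [19].

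Section II states the problem, Section III the convergence results, and Section IV the counterexamples. Section V concludes, and the appendices contain the proofs.

**Notation.** We write $z=(x,r)$. The derivatives $D$ and $\nabla$ act on $x$ only. The norm $\|\cdot\|_\infty$ is the supremum over all arguments, and the norm of a tuple is the maximum over the players. For a map $G$ with values in the state space, $(\phi\circ G)(x,r)$ means $\phi(G(x,r),h(r))$. We write $V\equiv V'$ if $V-V'$ depends only on $r$.

## II. Problem Statement

Consider the $N$-player system
$$x_{k+1}=F(z_k,u_k)=f(z_k)+\sum_{j=1}^N g_j(z_k)u_{jk},\qquad r_{k+1}=h(r_k).\tag{1}$$
The state set $\mathcal X\subset\mathbb R^n$ and the action sets $\mathcal U_j\subset\mathbb R^{m_j}$ are compact and convex with nonempty interior. The exogenous variable $r$ lies in an arbitrary set $\mathcal R$, and $h:\mathcal R\to\mathcal R$ is arbitrary. The discount factor is $\gamma\in(0,1]$, and player $i$ has stage cost
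$$l_i(z,a)=q_i(z)+\sum_{j=1}^N a_j^TR_{ij}a_j,\qquad q_i\ge0,\quad R_{ij}\succeq0 .$$
The tracking cost of [1] is $q_i=(x-r)^TS_{ii}(x-r)$.

An action profile $a\in\prod_j\mathcal U_j$ is *feasible* at $z$ if $F(z,a)\in\mathcal X$. All policies, deviations and minimizations use feasible actions. For a policy profile $\mu$, let $F^\mu(z)=F(z,\mu(z))$ and let $J^\mu$ be the tuple of total discounted costs. For $V=(V_1,\dots,V_N)$ put
$$Q_i[V](z,a)=l_i(z,a)+\gamma V_i\big(F(z,a),h(r)\big),\qquad (T_\mu V)_i(z)=Q_i[V](z,\mu(z)).$$

**Definition 1.** A profile $\mu$ is a NE if, for every initial point, every player $i$ and every action sequence of that player against $\mu_{-i}$,
$$\liminf_{K\to\infty}\sum_{k<K}\gamma^k\big[l_i(z'_k,a'_k)-l_i(z_k,\mu(z_k))\big]\ge0 .$$
Here $(z'_k,a'_k)$ is the deviating trajectory and $z_k$ is the trajectory under $\mu$.

For $\gamma<1$ this is the usual definition. For $\gamma=1$ it implies the usual comparison of total costs, and it remains meaningful when they are infinite.

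**Definition 2.** Let $\theta\in(0,1]$ and $M\ge1$. A function $\phi(x,r)$ is *$(\theta,M)$-regular* if it is smooth in $x$ and
$$\|D^k\phi\|_\infty\le M^{k+1}k!\,\theta^{-k(k-1)/2}\qquad\text{for all }k\ge0 .$$

The case $\theta=1$ is analyticity in $x$. For any $\theta<1$, every Gevrey function is $(\theta,M)$-regular for some $M$. No regularity in $r$ is required.

**Assumption 1.** The functions $f,g_j,q_i$ are $(\theta,M)$-regular, $\|R_{ij}\|\le M$, and $R_{ii}\succeq M^{-1}I$.

We measure coupling at a nominal profile $\bar\mu$. Write $\bar F=F^{\bar\mu}$, and let $\bar F^{(m)}(z)$ be the state after $m$ nominal steps.

**Assumption 2.** The profile $\bar\mu$ is $(\theta,M)$-regular, and there are $\lambda\in(0,1)$ and $\chi\in[0,1)$ such that:

(a) The balls of radius $1/M$ about $\bar\mu_i(z)$ and $\bar F(z)$ lie in $\mathcal U_i$ and $\mathcal X$, respectively.

(b) $\|D\bar F^{(m)}\|_\infty\le M\lambda^m$ for all $m$.

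(c) Fix $x^\circ\in\mathcal X$ and let $\bar V(x,r)=\lim_m[(T_{\bar\mu}^m0)(x,r)-(T_{\bar\mu}^m0)(x^\circ,r)]$, which exists by (b). Then $\partial_{a_i}^2Q_i[\bar V]\succeq M^{-1}I$ at all feasible points, and
$$\sum_{j\ne i}\|A_{ii}^{-1}A_{ij}\|_\infty\le\chi,\qquad A_{ij}(z)=\partial_{a_i}\partial_{a_j}Q_i[\bar V](z,\bar\mu(z)).$$

The *coupling* of the game is
$$\kappa=\max_{i,j}\|b_{ij}\|_\infty,\qquad b_{ij}(z)=\partial_{a_j}Q_i[\bar V](z,\bar\mu(z)).$$
The term $b_{ii}$ measures how far $\bar\mu_i$ is from a best response. For $j\neq i$, $b_{ij}$ is the marginal effect of player $j$ on the cost of player $i$. The roles of $\chi$ and $\kappa$ parallel the direct and indirect effects in the linear-quadratic analysis of [7].

## III. Geometric Convergence of Multi-Step VI

**Algorithm 1 (MSQVI [1]).** Choose $Q^0$, $\mu^{-1}$ and horizons $H_p\ge1$. For $p=0,1,\dots$ perform:

1. *Policy improvement:* $\mu_i^p(z)=\operatorname{argmin}_{u_i}Q_i^p(z,u_i,\mu_{-i}^{p-1}(z))$.
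2. *Policy evaluation:* with $W^p(z)=Q^p(z,\mu^p(z))$, set $V^{p+1}=T_{\mu^p}^{H_p-1}W^p$ and $Q^{p+1}=Q[V^{p+1}]$.

These are equations (15) and (16) of [1]. For $p\ge1$ they give $V^{p+1}=T_{\mu^p}^{H_p}V^p$. When $\gamma<1$ we also allow $H_p=\infty$, which is PI. Put $H=\min_{p\geq1}H_p$. The initialization inequality of [1] reads
$$Q^0\ge Q[W^0].\tag{2}$$
We do not assume it.

**Theorem 1.** Let Assumptions 1 and 2 hold with $\theta>\lambda$, and let $0<\delta<1-\max\{\lambda,\chi\}$. There is $\varepsilon>0$, depending only on $\theta,M,\lambda,\chi,\delta,\mathcal X,N$ and the $m_j$, with the following property. Suppose that $\mu^0$ and $W^0$ are $(\theta,M)$-regular and
$$\kappa\le\varepsilon,\qquad\|\mu^0-\bar\mu\|_\infty\le\varepsilon,\qquad\|g\|_\infty\|D(W^0-\bar V)\|_\infty\le\varepsilon .\tag{3}$$
Then, for every horizon sequence, all later minimizers exist and are unique, and:

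1) The game has exactly one NE $\mu^\star$ in a set $\mathcal M$ that is independent of the initialization and the horizons. This set contains every $\mu^p$, $p\ge1$, and every $(\theta,M)$-regular profile within uniform distance $\varepsilon$ of $\bar\mu$. Under each profile in $\mathcal M$, trajectories with the same $r_0$ approach each other exponentially.

2) There is $V^\star$ with $T_{\mu^\star}V^\star\equiv V^\star$ such that, for all $k\ge0$ and $p\ge1$,
$$\|D^k(\mu^p-\mu^\star)\|_\infty+\|D^{k+1}(V^p-V^\star)\|_\infty\le C_k\rho^p,\qquad \rho=\max\{(\gamma\lambda)^H,\chi\}+\delta .$$
The constants $C_k$ do not depend on $\gamma$, $h$ or the horizons.

3) If $\gamma<1$, one may take $V^\star=J^{\mu^\star}$. Then $Q^\star=Q[V^\star]$ solves the coupled Bellman equations, and
$$\|Q^p-Q^\star\|_\infty=O\big(p\max\{\gamma^H,\rho\}^p\big).$$

*Proof:* See Appendix I.

With small input gains, the initialization need not be close to a nominal one.

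**Corollary 1.** Let Assumption 1 hold, with $0\in\operatorname{int}\mathcal U_i$ and $f=f(x)$. Suppose that $f(\mathcal X)\subset\operatorname{int}\mathcal X$, that all orbits of $f$ tend to the fixed point $0$, and that $Df(0)$ has spectral radius $\lambda_f<\theta$. Let $0<\delta<1-\lambda_f$.

There is $\varepsilon>0$, depending only on $f,\theta,M,\delta,\mathcal X$ and the $\mathcal U_i$, such that the following holds whenever $\|g\|_\infty\le\varepsilon$. For every initialization with $(\theta,M)$-regular $\mu^0$ and $W^0$, the conclusions of Theorem 1 hold with $\bar\mu=0$ and
$$\rho=(\gamma\lambda_f)^H+\delta .$$
Moreover, no $(\theta,M)$-regular profile other than $\mu^\star$ is a NE.

*Proof:* See Appendix II.

*Remark 1:* Corollary 1 admits the initialization $Q_i^0=l_i$, which generally violates (2). The term $(\gamma\lambda_f)^H$ cannot be improved. Indeed, for $g=0$, $f(x)=\lambda x$ on $[-1,1]$, $H_p=H$ and $Q^0=Q[V^\star+x+1]$, one has $D(V^p-V^\star)=(\gamma\lambda)^{Hp}$.

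*Remark 2:* Theorem 1 also covers unstable plants with strong inputs. For example, take
$$x_i^+=2x_i+u_i+c\sin x_{3-i},\qquad l_i=x_i^2+u_i^2,\qquad i=1,2,$$
with $\gamma=1$, $\mathcal X=[-1,1]^2$ and $\mathcal U_i=[-2,2]$. The policy $\bar\mu_i=-\frac{1+\sqrt5}{2}x_i$ is optimal when $c=0$. For small $c$ it satisfies Assumption 2 with $\lambda=1/2$, and $\kappa$ and the off-diagonal $A_{ij}$ tend to zero with $c$.

## IV. Sharpness of the Regularity Threshold

Consider the two-player game
$$x_1^+=\lambda x_2+\varepsilon\xi u_1,\qquad x_2^+=\lambda x_1+\varepsilon\xi u_2,\qquad \xi^+=\sigma\xi,\qquad r^+=r,\tag{4}$$
$$l_i=|(x_1,x_2,\xi)-r|^2+u_i^2+\varepsilon'u_{3-i}^2,$$
where $x_1,x_2,\xi,u_i\in[-1,1]$ and $r\in[-1,1]^3$. Regard $x=(x_1,x_2)$ as the state and $(\xi,r)$ as exogenous. For every $\theta>\lambda$ and every $M$, Corollary 1 gives convergence from all $(\theta,M)$-regular initializations once $\varepsilon$ is small. Let $\mu^\star$ be the limit and $V^\star=J^{\mu^\star}$.

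**Theorem 2.** Let $0<\theta<\lambda<1$ and $0<\gamma<1$. There are $\sigma\in(0,1)$ and $\bar\varepsilon>0$ with the following property. For all $\varepsilon,\varepsilon'\in(0,\bar\varepsilon]$, every sequence of finite horizons and every $\delta>0$, there is an initialization $Q^0=Q[V^0]$ of game (4) such that, for any $\mu^{-1}$:

1) All minimizers are unique, and all iterates are $C^\infty$ in all variables.

2) $Q^0\ge0$, and (2) holds.

3) Each $\phi\in\{V^0-V^\star,\ W^0-V^\star,\ \mu^0-\mu^\star\}$ satisfies $\|D^k\phi\|_\infty\le\delta\,k!\,\theta^{-k(k-1)/2}$ for all $k\ge0$.

4) At some point $z_*$, neither $\mu_2^p(z_*)$ nor $Q_2^p(z_*,\mu^\star(z_*))$ converges.

*Proof:* See Appendix III.

**Proposition 1.** For the same games and horizons, with $\bar\varepsilon$ small enough, there is an initialization that satisfies (2) and is covered by Corollary 1 with $\theta=1$, but for which $Q^p$ is not nonincreasing in $p$.

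*Proof:* See Appendix III.

*Remark 3:* With $\xi$ as a third state, (4) has the form considered in [1]. The data are polynomial, $f(0)=g_i(0)=h(0)=0$, and all weights are positive definite. Both $\|g_j\|$ and $R_{ij}R_{jj}^{-1}$ are arbitrarily small. Every $\mu^p$ has a smooth closed loop that contracts in $x$, so its Q-functions are $C^1$. We read the controllability assumption of [1] as stabilizability, since $f(0)=g_i(0)=0$ makes it impossible to leave the origin.

Thus both conclusions of [1, Theorem 2] fail. The proof there extends its identity (35) from $g_j=0$ to small $g_j$ by continuity. It also needs, in its inequality (38), a lower bound on policy increments that is not established.

## V. Conclusion

For weakly coupled nonlinear NZSGs with contraction rate $\lambda$, MSQVI converges geometrically in the classes $\theta>\lambda$ and can fail to converge in the classes $\theta<\lambda$. The initialization inequality is neither necessary nor sufficient for convergence.

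We have not settled the borderline case $\theta=\lambda$ or treated games without a contracting nominal closed loop. The coupling bound is not given numerically. For strong inputs, the convergence result is local in the initialization.

## Appendix I: Proof of Theorem 1

Constants $C$ depend only on the parameters listed in the theorem. Choose $\lambda<\lambda_1<\lambda_2<\theta$ with $(\lambda_2-\lambda)/(1-\lambda_2)\le\delta/2$. By the mean value theorem,
$$(\gamma\lambda_2)^m\le(\gamma\lambda)^m+\delta/2\qquad(m\ge1).\tag{5}$$

### A. Norms

Choose $m_*\geq1$ with $M\lambda^{m_*}\le\lambda_1^{m_*}$, and put
$$|v|_z=\sum_{m=0}^{m_*-1}\lambda_1^{-m}|D\bar F^{(m)}(z)v| .$$
Then $|v|\le|v|_z\le C|v|$, and
$$|v|_{(x',r)}\le(1+C|x-x'|)|v|_{(x,r)},\qquad |D\bar F(z)v|_{(\bar F(z),h(r))}\le\lambda_1|v|_z .\tag{6}$$
Let $|\phi|_k$ be the supremum of $|D^k\phi(z)[v_1,\dots,v_k]|$ over all $z$ and all $|v_l|_z\le1$. For $t>0$ define
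$$[\phi]_t=\sum_{k\ge1}\frac{t^k\theta^{\binom k2}}{k!}|\phi|_k,\qquad\|\phi\|_t=\|\phi\|_\infty+[\phi]_t .$$
By the Leibniz rule, $\|\cdot\|_t$ is submultiplicative. A $(\theta,M)$-regular function has $\|\phi\|_t\le2M$ for $t\le1/(2M)$. Also $[\phi]_{ct}\le c[\phi]_t$ for $c\le1$.

For $G$ with values in $\mathcal X$, define $\langle G\rangle_t$ as $[G]_t$, but with the values of $D^kG(z)$ measured in $|\cdot|_{(G(z),h(r))}$. We claim that
$$[\phi\circ G]_t\le[\phi]_{\langle G\rangle_t},\qquad \|D^j\phi\|_{\lambda_2\theta^{j-1}t}\le C_t[\phi]_t\quad(j=1,2,3).\tag{7}$$

For the first bound, Faà di Bruno's formula gives, with $G$ measured as just described,
$$\frac{|\phi\circ G|_k}{k!}\le\sum_{j=1}^k\frac{|\phi|_j}{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_l\ge1}}\ \prod_{l=1}^j\frac{|G|_{k_l}}{k_l!}.$$
Multiply by $t^k\theta^{\binom k2}$, use $\binom k2\ge\binom j2+\sum_l\binom{k_l}2$, and sum over $k$.

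For the second bound, note that $|D^j\phi|_k\le C|\phi|_{k+j}$. The ratio of the corresponding weights is at most $(k+j)^j(\lambda_2/\theta)^k\theta^{-\binom j2}t^{-j}$. This is bounded in $k$ because $\lambda_2<\theta$.

We also need an interpolation fact.

**(I)** If $\|\phi\|_{2t}$ stays bounded and $\|\phi\|_\infty\to0$, then $\|\phi\|_t\to0$. If $[\phi]_{2t}$ stays bounded and $\|D\phi\|_\infty\to0$, then $[\phi]_t\to0$.

Indeed, the terms of order above $K$ sum to $O(2^{-K})$. Each remaining derivative tends to zero uniformly, by the Arzelà–Ascoli theorem applied to arbitrary sequences of slices $\phi(\cdot,r)$. The convergence is uniform over the games considered, since $|v|\le|v|_z\le C|v|$.

### B. Choice of the invariant sets

By (6), if $t\le1/(2M)$ and $G$ has values in $\mathcal X$, then
$$\langle G\rangle_t\le\lambda_1t+C\big(t^2+\|G-\bar F\|_t\big).\tag{8}$$
Fix $s_0\le 1/(2M)$ with $Cs_0\le(\lambda_2-\lambda_1)/2$. By (7), the $m$-th term of the series defining $\bar V$ has $[\cdot]_{s_0}\le C\lambda_2^m$. Hence $[\bar V]_{s_0}\le C$ and $T_{\bar\mu}\bar V\equiv\bar V$. With $s_1=\lambda_2\theta^2s_0$, it follows that
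$$\|D^k\bar V\|_{s_1}\le C\quad(k=1,2,3),\qquad \|A_{ij}\|_{s_1}+\|b_{ij}\|_{s_1}\le C .\tag{9}$$

Thus $[A_{ij}]_s\le Cs$ for $s\le s_1$. Applying the Leibniz rule to $A_{ii}A_{ii}^{-1}=I$ and taking partial sums gives
$$\|A_{ii}^{-1}\|_s\le\|A_{ii}^{-1}\|_\infty/(1-M[A_{ii}]_s)$$
for small $s$. We can therefore fix $s\le s_1/2$ such that
$$\|A_{ii}^{-1}\|_s\le C,\qquad\sum_{j\ne i}\|A_{ii}^{-1}A_{ij}\|_s\le\chi_1:=\chi+\delta/2 .\tag{10}$$
From now on $t=\theta s$.

By (8) and Assumption 2(a), there is $\zeta>0$ such that $\|G-\bar F\|_s\le\zeta$ implies that $G$ has values in $\mathcal X$ and $\langle G\rangle_s\le\lambda_2s$. Call such maps *admissible*. They form a convex set and also satisfy $\langle G\rangle_t\le\lambda_2t$. For admissible $G$ and $\tau\in\{s,t\}$, (7) gives
$$[\phi\circ G]_\tau\le\lambda_2[\phi]_\tau,\qquad\|(D\phi)\circ G\|_\tau\le C[\phi]_\tau,\qquad\|(D^2\phi)\circ G\|_t\le C[\phi]_s .\tag{11}$$
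The middle estimate recovers the lost derivative.

If $\mu$ is $(\theta,M)$-regular and $F^\mu$ is admissible, then $[T_\mu W]_s\le C+\lambda_2[W]_s$. So there is a constant $C_0\ge1$ with
$$[T_\mu^mW-\bar V]_s\le C_0\qquad(m\ge0)\tag{12}$$
for all such $\mu$ and all $(\theta,M)$-regular $W$.

Let $\Gamma=\|g\|_s\le2M$. For a small $\eta>0$, on which the constants $C$ will not depend, define
$$\mathcal M=\{\mu:\|\mu-\bar\mu\|_s\le\eta\},\qquad\mathcal V=\{V:[V-\bar V]_s\le E\},\qquad E=\min\{C_0,\eta^{3/2}/\Gamma\},$$
with $E=C_0$ if $\Gamma=0$. Note that $E\ge\eta^{3/2}/(2M)$.

For small $\eta$, every $\mu\in\mathcal M$ is feasible and interior, and $F^\mu$ is admissible. By Fatou's lemma, $\mathcal M$ is complete under $\|\cdot\|_t$, and $\mathcal V$ modulo $\equiv$ is complete under $[\cdot]_t$.

We choose $\varepsilon$ after $\eta$, so small that
$$\|b_{ij}\|_s\le\eta^2,\qquad\mu^0\in\mathcal M,\qquad W^0\in\mathcal V .$$
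The first two conditions follow from (3) and (I). For the third, one of $\|g\|_\infty$ and $\|D(W^0-\bar V)\|_\infty$ is at most $\sqrt\varepsilon$. By (I), either $E=C_0$ or $[W^0-\bar V]_s\le\eta^{3/2}/(2M)$, and each case gives $W^0\in\mathcal V$.

### C. Policy improvement

Let $V=\bar V+e\in\mathcal V$ and $\mu=\bar\mu+d\in\mathcal M$. Write $gd=\sum_jg_jd_j$ and $G_d=\bar F+gd$. Put
$$P_{ij}(e,d)=\partial_{a_j}Q_i[V](\cdot,\mu)=2R_{ij}\mu_j+\gamma g_j^T\,\nabla V_i\circ G_d .$$
By (9), (11) and $\Gamma E\le\eta^{3/2}$,
$$\|P_{ij}(e,d)\|_s\le C\eta .\tag{13}$$
Taylor's formula gives $P_{ii}(e,d)=\sum_jA_{ij}d_j+\mathcal N_i(e,d)$, where
$$\mathcal N_i=b_{ii}+\gamma g_i^T\int_0^1\big(D^2\bar V_i\circ G_{\tau d}-D^2\bar V_i\circ\bar F\big)\,gd\;\mathrm d\tau+\gamma g_i^T\,\nabla e_i\circ G_d .$$
The bound on $D^3\bar V$ yields $\|D^2\bar V_i\circ G_d-D^2\bar V_i\circ\bar F\|_s\le C\eta$. The pointwise derivative of $\mathcal N_i$ with respect to $d_j$ is
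$$\gamma g_i^T\big(D^2\bar V_i\circ G_d-D^2\bar V_i\circ\bar F+D^2e_i\circ G_d\big)g_j ,$$
whose $t$-norm is at most $C\eta$ by (11). Integrating along segments, we obtain for any second pair $(e',d')$
$$\|\mathcal N_i(e,d)\|_s\le C\eta^{3/2},\qquad\|\mathcal N_i(e,d)-\mathcal N_i(e',d')\|_t\le C\eta\|d-d'\|_t+C[e-e']_t .\tag{14}$$

The stationarity equation for the improved policy $\bar\mu_i+d_i^+$ is
$$d_i^+=-A_{ii}^{-1}\Big(\sum_{j\ne i}A_{ij}d_j+\mathcal N_i\big(e,(d_i^+,d_{-i})\big)\Big).\tag{15}$$
For $\|d_i^+\|_s\le\eta$, the right side has $s$-norm at most $\chi_1\eta+C\eta^{3/2}\le\eta$. It is a contraction in $d_i^+$ for the $t$-norm. Hence (15) has a solution in this ball.

Since $\Gamma^2\|D^2e\|_\infty\le C\eta^{3/2}$, we also have
$$\partial_{a_i}^2Q_i[V]\succeq(2M)^{-1}I\tag{16}$$
at all feasible points. The feasible set of $u_i$ is convex, so this stationary point is the unique global minimizer.

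Policy improvement therefore defines a map $\mathcal I:\mathcal V\times\mathcal M\to\mathcal M$. Subtracting two copies of (15) gives
$$\|\mathcal I(V,\mu)-\mathcal I(V',\mu')\|_t\le(\chi_1+C\eta)\|\mu-\mu'\|_t+C[V-V']_t .\tag{17}$$

### D. Policy evaluation

We have
$$(T_\mu V)_i-\bar V_i\equiv\gamma e_i\circ G_d+\sum_j\int_0^1P_{ij}(0,\tau d)^Td_j\,\mathrm d\tau .$$
By (11) and (13), its $s$-seminorm is at most $\lambda_2E+C\eta^2\le E$ for small $\eta$. Thus $T_\mu\mathcal V\subset\mathcal V$. Similarly,
$$(T_\mu V-T_{\mu'}V')_i=\gamma(V_i-V_i')\circ G_d+\sum_j\int_0^1P_{ij}\big(e',d'+\tau(d-d')\big)^T(d_j-d'_j)\,\mathrm d\tau .\tag{18}$$
Iterating the resulting estimate gives
$$[T_\mu^mV-T_{\mu'}^mV']_t\le(\gamma\lambda_2)^m[V-V']_t+C\eta\|\mu-\mu'\|_t ,\tag{19}$$
with $C$ independent of $m$. For $\gamma<1$, these statements pass to the limit $m=\infty$.

### E. Contraction

A round with horizon $m$ is the map
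$$\Psi_m(V,\mu)=(T_{\mu^+}^mV,\ \mu^+),\qquad\mu^+=\mathcal I(V,\mu).$$
Give $\mathcal V\times\mathcal M$, modulo $\equiv$, the complete metric $[V-V']_t+\sqrt\eta\,\|\mu-\mu'\|_t$. By (17) and (19), $\Psi_m$ has Lipschitz constant at most
$$\max\{(\gamma\lambda_2)^m,\chi_1\}+C\sqrt\eta\ \le\ \max\{(\gamma\lambda)^m,\chi\}+\delta<1 .$$
Here we used (5) and fixed $\eta$ with $C\sqrt\eta\le\delta/2$.

Let $(V^\star,\mu^\star)$ be the unique fixed point of $\Psi_1$. Then $\mu^\star=\mathcal I(V^\star,\mu^\star)$ and $T_{\mu^\star}V^\star\equiv V^\star$, so every $\Psi_m$ fixes it. We have $(V^1,\mu^0)\in\mathcal V\times\mathcal M$ and $(V^{p+1},\mu^p)=\Psi_{H_p}(V^p,\mu^{p-1})$ for $p\geq1$. This proves statement 2).

Let $\gamma<1$. Normalize $V^\star(x^\circ,\cdot)=0$, so that $V^\star$ is bounded. Then $T_{\mu^\star}^mV^\star\to J^{\mu^\star}$, whence $V^\star\equiv J^{\mu^\star}$. With the representative $V^\star=J^{\mu^\star}$, (18) gives
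$$\|V^{p+1}-V^\star\|_\infty\le\gamma^{H_p}\|V^p-V^\star\|_\infty+C\rho^p/(1-\gamma).$$
This proves statement 3).

### F. Equilibrium and uniqueness

Let $\mu\in\mathcal M$. Since $F^\mu$ is admissible, the Jacobian of its $m$-step map is bounded by $C\lambda_2^m$. As $\mathcal X$ is convex, the stability claim follows. Changing one action at a time shows that a deviation $(u_k)$ of player $i$ satisfies
$$|x'_K-x_K|\le C\sum_{k<K}\lambda_2^{K-1-k}|u_k-\mu_i(z'_k)| .\tag{20}$$

By (19), there is $V\in\mathcal V$ with $T_\mu V\equiv V$. Put $\Delta_k=Q_i[V](z'_k,a'_k)-Q_i[V](z'_k,\mu(z'_k))$. The two trajectories have the same exogenous component, so telescoping gives
$$\sum_{k<K}\gamma^k\big[l_i(z'_k,a'_k)-l_i(z_k,\mu(z_k))\big]=\sum_{k<K}\gamma^k\Delta_k+\gamma^K\big[V_i(z_K)-V_i(z'_K)\big].\tag{21}$$
The last bracket is bounded by $C|x_K-x'_K|$.

For $\mu=\mu^\star$, (16) gives $\Delta_k\ge|u_k-\mu_i^\star(z'_k)|^2/(4M)$. If $\gamma<1$, Definition 1 follows at once. If $\gamma=1$, there are two cases. Either $\sum\Delta_k=\infty$ and (21) tends to infinity, or $u_k-\mu_i^\star(z'_k)\to0$ and the last bracket tends to zero by (20). Hence $\mu^\star$ is a NE.

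Conversely, let $\mu\in\mathcal M$ be a NE. For a deviation at time zero only, (21) tends to $\Delta_0$, so $\Delta_0\ge0$. Therefore $\mu=\mathcal I(V,\mu)$, the pair $(V,\mu)$ is fixed by $\Psi_1$, and $\mu=\mu^\star$. ∎

## Appendix II: Proof of Corollary 1

Take $\lambda\in(\lambda_f,\theta)$ close to $\lambda_f$. In a suitable norm, $\|Df\|\le\lambda$ on a forward-invariant ball about $0$. By compactness, all orbits enter this ball within a bounded time. Thus $\bar\mu=0$ satisfies Assumption 2(a) and (b), after enlarging $M$.

The function $\bar V$ does not depend on $g$. Hence $\kappa=O(\|g\|_\infty)$, while $\partial_{a_i}^2Q_i[\bar V]-2R_{ii}$ and the $A_{ij}$ with $j\ne i$ are $O(\|g\|_\infty^2)$. So Assumption 2(c) holds with any prescribed $\chi>0$ once $\|g\|_\infty$ is small. Apply Appendix I with $\lambda-\lambda_f$, $\chi$ and the rate margin small enough to give the stated $\rho$.

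It remains to show that the iteration enters $\mathcal V\times\mathcal M$. By (I), $\Gamma\to0$ as $\|g\|_\infty\to0$. We may therefore assume that $E=C_0$, and that $F^\mu$ is admissible whenever $\|\mu\|_s\le2M$. Then $V^1\in\mathcal V$ by (12).

For $V\in\mathcal V$ and any $(\theta,M)$-regular $\mu$, the stationarity equation is
$$\mu_i^+=-\frac\gamma2R_{ii}^{-1}g_i^T\,\nabla V_i\circ\Big(f+g_i\mu_i^++\sum_{j\ne i}g_j\mu_j\Big).$$
On the ball $\|\mu_i^+\|_s\le\eta$, (11) bounds the right side by $C\Gamma C_0\le\eta$ in the $s$-norm. Its Lipschitz constant in the $t$-norm is at most $C\Gamma^2C_0<1$. By (16), the resulting fixed point is the unique minimizer. So the improved profile lies in $\mathcal M$. In particular $(V^2,\mu^1)\in\mathcal V\times\mathcal M$, and Appendix I applies from that round on.

Finally, let $\mu$ be a $(\theta,M)$-regular NE. By (11) and (12), $T_\mu^m0$ converges modulo $\equiv$ to some $V\in\mathcal V$ with $T_\mu V\equiv V$. By (20) and (21), $\mu$ is its own improvement for $V$. The previous paragraph gives $\mu\in\mathcal M$, and hence $\mu=\mu^\star$. ∎

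## Appendix III: Proofs of Theorem 2 and Proposition 1

Put
$$L_-=\log(\sigma^2/\lambda),\qquad L_+=\log\big(1/(\sigma\lambda)\big),\qquad\Theta=\log(1/\theta).$$
Since $\theta<\lambda$, we can fix $\sigma<1$ so close to $1$ that
$$0<L_-<L_+<2L_-,\qquad L_+^2<\Theta L_- .\tag{22}$$
We take $\bar\varepsilon<1-\lambda$, so that all actions are feasible, and reduce it below as needed.

### A. The equilibrium

Apply Corollary 1 with state $(x_1,x_2,\xi)$, analytic data and $Q^0=l$. By induction, for fixed $\xi$, each $V_i^p$ is a polynomial of degree at most two in $(x,r)$ with no $x_1x_2$ term. The limit $V^\star$ has the same form. Its coefficients are smooth in $\xi$ by statement 2) of Theorem 1.

Stationarity gives $\mu^\star=O(\varepsilon)$. So, as $\varepsilon\to0$, the coefficients of $V_i^\star$ tend uniformly to those of the uncontrolled cost. The $x_j$-derivative of that cost is
$$\frac{2x_j}{1-\gamma\lambda^2}-\frac{2(r_j+\gamma\lambda r_{3-j})}{1-\gamma^2\lambda^2}.\tag{23}$$
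At $r_*=(1,1,1)$, the constant term has modulus $2/(1-\gamma\lambda)>2/(1-\gamma\lambda^2)$. Hence (23) is bounded away from zero for complex $|x_j|\le1$ and $r$ in a small neighbourhood $O$ of $r_*$ in the cube. We may assume $|r|\ge1$ on $O$.

### B. Reduction to a scalar recursion

Fix $\xi_0\in(\sigma,1]$ and $r\in O$. All estimates below are uniform in these parameters. *Level $m$* is the slice $\xi=\sigma^m\xi_0$. Let $j(m)=1$ for even $m$ and $j(m)=2$ for odd $m$. On level $m$ write $y=x_{j(m)}$.

From level $m-1$ to level $m$, this coordinate moves by $y\mapsto\lambda y+\varepsilon_mu_{j(m)}$, where $\varepsilon_m=\varepsilon\sigma^{m-1}\xi_0$. Let $p_m$ and $p'_m$ be the coefficients of $y^2$ in $V^\star_{j(m)}$ and $V^\star_{j(m-1)}$ on level $m$. Put
$$a_m=1+\gamma\varepsilon_m^2p_m,\qquad a'_m=\varepsilon'+\gamma\varepsilon_m^2p'_m .$$
Under $\mu^\star$ the motion is affine:
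$$G_m(y)=\lambda_my+\tau_m,\qquad\lambda_m=\lambda/a_m,\qquad\tau_m=O(\varepsilon^2).$$
For small $\varepsilon$ we have $p_m\ge1/2$ and $\sigma\lambda\le\lambda_m\le\lambda$. Moreover, $G_m$ maps the complex disc $\mathbb D=\{|y|<\lambda^{-1/2}\}$ into the unit disc.

Say that $V$ has *error* $e=(v,w)$ on level $m$ if, on that level,
$$V_{j(m)}=V^\star_{j(m)}+v(y),\qquad V_{j(m-1)}=V^\star_{j(m-1)}+w(y).$$
Such a $V$ is additively separable in $x_1$ and $x_2$. So improvement on level $m-1$ does not depend on the previous policies. Player $j(m-1)$ keeps its equilibrium action. Player $j(m)$ changes its action by $d(y)$, with stationarity equation
$$d=-\frac{\gamma\varepsilon_m}{2a_m}\,v'(G_m+\varepsilon_md).\tag{24}$$

Let $\mu$ be this improved profile, and let $\tilde V$ have error $\tilde e=(\tilde v,\tilde w)$ on level $m$. Expanding the quadratic terms shows that $T_\mu\tilde V$ has, on level $m-1$, the error
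$$\Phi_m(e,\tilde e)=\big(b_md+a'_md^2+\gamma\tilde w(G_m+\varepsilon_md),\ \ a_md^2+\gamma\tilde v(G_m+\varepsilon_md)\big),$$
where
$$b_m=\gamma\varepsilon_m\big(\partial_yV^\star_{j(m-1)}-\varepsilon'\partial_yV^\star_{j(m)}\big)\circ G_m .$$
The linear part of $\Phi_m$ is
$$\Lambda_m(e,\tilde e)=\big(c_m\,v'\circ G_m+\gamma\tilde w\circ G_m,\ \ \gamma\tilde v\circ G_m\big),\qquad c_m=-\frac{\gamma\varepsilon_mb_m}{2a_m}.$$

Now fix sufficiently small $\varepsilon,\varepsilon'>0$. Constants may henceforth depend on them. By (23), on $\mathbb D$,
$$C^{-1}\sigma^{2m}\le|c_m|\le C\sigma^{2m},\qquad|c_m'/c_m|\le C .\tag{25}$$

For a large $\omega_0$, put $\omega_m=\omega_{m-1}/\lambda_m$. Then
$$\omega_0\lambda^{-m}\le\omega_m\le\omega_0e^{L_+m},\qquad|\omega_mc_m|\ge C^{-1}\omega_0e^{L_-m}.\tag{26}$$
We measure errors on level $m$ in the supremum norm on
$$\Omega_m=\{y\in\mathbb C:\operatorname{dist}(y,[-1,1])<(m+1)/\omega_m\}.$$
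For large $\omega_0$, all $\Omega_m$ lie in $\mathbb D$. The $1/\omega_m$-neighbourhood of $G_m(\Omega_{m-1})$ lies in $\Omega_m$.

Suppose that $e$ and $\tilde e$ are holomorphic on $\Omega_m$, real on the real axis, and of norm at most $\beta\le1/(8\omega_m^2)$. Within distance $1/(2\omega_m)$ of $G_m(\Omega_{m-1})$, Cauchy's estimates give $|v'|\le2\omega_m\beta$ and $|v''|\le8\omega_m^2\beta$, and likewise for the other components. Thus (24) is a contraction on $|d|\le1/(2\omega_m)$. Its solution is holomorphic on $\Omega_{m-1}$ and real on the real axis, and
$$|d|\le\omega_m\beta,\qquad\Big|d+\frac{\gamma\varepsilon_m}{2a_m}v'\circ G_m\Big|\le4\omega_m^3\beta^2 .\tag{27}$$
It follows that
$$\|\Lambda_m\|\le C\omega_m,\qquad\|\Phi_m(e,\tilde e)-\Lambda_m(e,\tilde e)\|\le C\omega_m^3\beta^2 .\tag{28}$$
On $[-1,1]$ we have $|v''|\le1\le2p_m$, so the player's objective is strongly convex. The stationary point is interior, and is therefore the unique global minimizer.

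### C. Growth of one oscillation

Fix a level $\nu\ge2$. Put $y_0=0$, $y_m=G_m(y_{m-1})$ and $E_m(y)=e^{\mathrm i\omega_m(y-y_m)}$. Then $E_m\circ G_m=E_{m-1}$, and $|E_m|\le e^{m+1}$ on $\Omega_m$.

Define functions $\Pi_m$ on $\mathbb D$ by
$$\Pi_{m-1}=\mathrm i\,\omega_mc_m\,(\Pi_m\circ G_m),$$
starting from the constant $\Pi_\nu$ for which $\Pi_1(y_1)=e^{\mathrm i\pi/4}$. Logarithmic differentiation and (25) give
$$\sup_{\mathbb D}|\Pi'_{m-1}/\Pi_{m-1}|\le C+\lambda\sup_{\mathbb D}|\Pi_m'/\Pi_m| .$$
So $|\Pi_m'/\Pi_m|\le C$, independently of $\nu$ and $\omega_0$. By (26),
$$\sup_{\mathbb D}|\Pi_m|\le C|\Pi_m(y_m)|=C\prod_{k=2}^m|\omega_kc_k(y_{k-1})|^{-1}\le e^{-L_-m^2/2+Cm}\qquad(1\le m\le\nu).\tag{29}$$

Let $V^0$ have error $\eta\,(\operatorname{Re}(\Pi_\nu E_\nu),0)$ on level $\nu$, and zero error on all other levels. Real parts are taken on the real axis and then extended holomorphically.

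Consider the errors of all the functions $T_{\mu^p}^kV^p$ with $p\ge0$ and $0\le k\le H_p$. Above level $\nu$ they vanish, and on level $\nu$ only the error of $V^0$ is nonzero. On a level $m-1<\nu$, each is either zero or of the form $\Phi_m(e,\tilde e)$, where $e$ and $\tilde e$ occur on level $m$. We estimate them by downward induction on the level.

*Linear recursion.* Replace each $\Phi_m$ by $\Lambda_m$ and start from $\Pi_\nu E_\nu\,(1,0)$. Write the errors on level $m$ as $\Pi_mE_m\,(\alpha_1,\alpha_2)$. In these variables, $\Lambda_m$ maps $(\alpha,\tilde\alpha)$ to
$$\alpha_1^-=\alpha_1\circ G_m+\frac{(\alpha_1'+\alpha_1\Pi_m'/\Pi_m)\circ G_m}{\mathrm i\omega_m}+\frac{\gamma\,\tilde\alpha_2\circ G_m}{\mathrm i\omega_mc_m},\qquad\alpha_2^-=\frac{\gamma\,\tilde\alpha_1\circ G_m}{\mathrm i\omega_mc_m}.$$
By (26) and Cauchy's estimate on the unit disc,
$$\sup_{\mathbb D}|\alpha^--(\alpha_1\circ G_m,0)|\le C\omega_0^{-1}e^{-L_-m}\sup_{\mathbb D}\max\{|\alpha|,|\tilde\alpha|\},$$
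with $C$ independent of $\omega_0$. These factors are summable in $m$.

We can thus fix $\omega_0$, independently of $\nu$, so that all amplitudes are bounded by $2$ and the following holds. The error of $V^{\nu-m}$ on level $m$ is the first argument in the formula for the error of $V^{\nu-m+1}$ on level $m-1$. Along this chain, $|\alpha_1-1|\le1/10$.

Since $\Lambda_m$ has real coefficients, the real parts of these solutions also solve the linear recursion. By (29), they are bounded on $\Omega_m$ by
$$B_m=e^{-L_-m^2/2+Cm}.$$

*Nonlinear remainder.* Define $S_\nu=0$ and $S_{m-1}=C\omega_mS_m+4C\omega_m^3B_m^2$, with $C$ from (28). Solving this recursion and using (22) and (26),
$$S_m\le e^{-L_+m^2/2}\sum_{k>m}e^{-(2L_--L_+)k^2/2+Ck}\le C'B_m ,$$
uniformly in $\nu$. Also $\sup_m\omega_m^2B_m<\infty$. Hence there is $\eta_0>0$, independent of $\nu$, with
$$\eta_0S_m\le B_m,\qquad 2\eta_0B_m\le1/(8\omega_m^2)\qquad(1\le m\le\nu).$$

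Let $0\le\eta\le\eta_0$. We claim that every error on level $m$ differs from $\eta$ times its real linear counterpart by at most $\eta^2S_m$. This holds on level $\nu$. If it holds on level $m$, all errors there have norm at most $2\eta B_m$, and (28) gives the claim on level $m-1$. In particular, the whole run is well defined and has unique minimizers.

Let $(v,w)$ be the error of $V^{\nu-1}$ on level $1$. Since $\Pi_1(y_1)E_1(y_1)=e^{\mathrm i\pi/4}$,
$$v(y_1)=\eta\operatorname{Re}\big(e^{\mathrm i\pi/4}\alpha_1(y_1)\big)+O(\eta^2),$$
$$v'(y_1)=\eta\operatorname{Re}\big(e^{\mathrm i\pi/4}(\mathrm i\omega_1\alpha_1(y_1)+O(1))\big)+O(\eta^2),$$
where the $O(1)$ term is bounded independently of $\omega_0$. Take $\omega_0$ large and then $\eta_0$ small. Using $|\alpha_1-1|\le1/10$ and (27), we get a constant $c>0$, independent of $\nu$, with
$$v(y_1)\ge\eta/2,\qquad|d(0)|\ge c\eta .\tag{30}$$
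Here $d=\mu_2^{\nu-1}-\mu_2^\star$ on level $0$.

### D. Proof of Theorem 2

Let $\Sigma_p=H_0+\dots+H_{p-1}$. Choose a large $\nu_1$, and then $\nu_{n+1}>\nu_n+\Sigma_{\nu_n}$. Let $\psi(\xi_0,r)\in[0,1]$ be a smooth cutoff supported in $(\sigma,1)\times O$, with $\psi(\xi_*,r_*)=1$ for some $\xi_*$. Define $V^0$ by adding to $V^\star$, on each level $\nu_n$, the oscillation of Part C with $\eta=\eta_0\psi(\xi_0,r)$.

*The oscillations do not interact.* By induction and separability, $V^p$ on level $m$ depends only on $V^0$ on the levels $m+p,\dots,m+\Sigma_p$. If this range contains $\nu_n$, then $m,p\le\nu_n$, so the range ends below $\nu_{n+1}$. Thus each iterate agrees on each level with that of a run from Part C, or with $V^\star$. All minimizers are therefore unique, interior and nondegenerate.

*Smoothness.* The quantities $\log\lambda_m$, $\tau_m$ and the coefficients of $\sigma^{-2m}c_m$ are smooth in $(\xi_0,r)$, with derivatives bounded uniformly in $m$. Hence the parameter derivatives of order $k\geq1$ of $\log|\Pi_\nu|$, $\omega_\nu$ and $y_\nu$ are at most $e^{C_k\nu}$. The argument of $\Pi_\nu$ is locally constant.

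Substituting $\xi_0=\sigma^{-\nu}\xi$, we find that the oscillation on level $\nu$ has $C^k$-norm at most $e^{C_k\nu}B_\nu$ in all variables. These bounds are summable, so $V^0$ is $C^\infty$. The implicit function theorem then makes all iterates $C^\infty$. This proves statement 1).

*Size.* The contributions of the oscillation on level $\nu$ to $V^0-V^\star$, $\mu^0-\mu^\star$ and $W^0-V^\star$ are holomorphic within distance $1/\omega_\nu$ of $[-1,1]$. By (27) and (28), they are bounded there by $C\eta\,\omega_\nu B_\nu$. Their $k$-th derivatives are thus at most $Ck!\,\omega_\nu^{k+1}B_\nu$. Completing the square gives
$$\omega^k\theta^{k(k-1)/2}\le\exp\frac{(\log\omega+\Theta/2)^2}{2\Theta}.$$
So these derivatives are bounded by
$$k!\,\theta^{-k(k-1)/2}\exp\Big(-\big(L_--L_+^2/\Theta\big)\frac{\nu^2}2+C\nu\Big).$$
By (22), statement 3) holds with any prescribed $\delta'>0$ in place of $\delta$, provided $\nu_1$ is large.

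*The initialization inequality.* We have $W^0=T_{\mu^0}V^0$ and $|V^0-W^0|\le2\delta'$, and this difference vanishes for $r\notin O$. Add $K|r|^2$ to both components of $V^0$, where $K=2\delta'/(1-\gamma)$. This changes no policy, and it adds $\gamma^{\Sigma_p}K|r|^2\to0$ to $V^p$. Now $V^0\ge W^0$ and $V^0\ge V^\star\ge0$, which gives statement 2). Statement 3) persists if $\delta'$ is small enough.

*Nonconvergence.* Let $z_*$ be the point with $x=0$, $\xi=\xi_*$ and $r=r_*$. For $p=\nu_n-1$, (30) gives
$$|\mu_2^p(z_*)-\mu_2^\star(z_*)|\ge c\eta_0,\qquad(Q_2^p-Q_2^\star)(z_*,\mu^\star(z_*))\ge\gamma\eta_0/2 .$$
For $p=\nu_n$, the levels $1+p,\dots,1+\Sigma_p$ carry no oscillation. The first difference is then zero, and the second tends to zero as $n\to\infty$. This proves statement 4). ∎

### E. Proof of Proposition 1

Use a single oscillation on level $\nu$, with amplitude $\eta\psi$. As above, adding $K|r|^2$ with $K=O(\eta\,\omega_\nu B_\nu)$ ensures (2), and then $Q^0-Q^\star\le C\eta\,\omega_\nu B_\nu$. Fix $\nu$ with $C\omega_\nu B_\nu<\gamma/2$. By (30),
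$$Q_2^{\nu-1}(z_*,\mu^\star(z_*))>Q_2^0(z_*,\mu^\star(z_*))\qquad(0<\eta\le\eta_0).$$

The oscillation is entire in $y$ and tends to zero on compact sets as $\eta\to0$. For small $\eta$, (24) is therefore a contraction for all complex $|y|<3$, and $\mu^0-\mu^\star$ and $W^0-V^\star$ are bounded by $1$ there. So $\mu^0$ and $W^0$ are $(1,M)$-regular with $M$ independent of $\varepsilon$ and $\varepsilon'$. Corollary 1 applies once $\bar\varepsilon$ is small enough. ∎
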